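# Group Actions in Distributed Knowing How Can Be Traded for Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the atomic group actions in models of distributed knowing how can be replaced by individual actions without changing the truth of any formula. For finite models with $n$ agents, this can be done in polynomial time if information sets may grow by a factor of $n$. The exponent is optimal: for every fixed $\varepsilon>0$, if they may grow only by a factor of $n^{1-\varepsilon}$, then some models of size $O(n)$ must grow to size $n^{\Omega(\log n/\log\log n)}$.

## 1 Introduction

The logic of distributed knowing how of Liu and Wang [6] lets a group own atomic actions that are not composed of actions of its members. Their example is two people moving a couch. Wang and de Haan [8] proved that model checking for this logic is $\Delta_2^p$-complete. Their hardness proof uses only individual actions and identity epistemic relations, so group actions add nothing to the worst-case complexity. This raises a question about the models themselves. Can group actions be removed from a given model, keeping its agents and the truth of all formulas, and at what cost?

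In this work, we show that the cost depends on how much the agents know. A finite model of size $N$ with $n$ agents can be converted to size $O(N^3)$ if its information sets are enlarged by a factor of $n$, and to size $N^{O(\sqrt n)}$ if they keep their size (Theorems 4 and 5). On the other hand, there are perfect-information models for which polynomial size forces even the group of all agents to confuse more than $n^{1-\varepsilon}$ states, for any fixed $\varepsilon>0$. For the same models, polynomial size also forces some individually executable actions to be jointly inexecutable (Theorem 9 and Corollary 10). These lower bounds need no complexity assumption.

The closest earlier work is by Laroussinie, Markey and Oreiby [5]. They translate concurrent game structures into alternating transition systems, whose outcomes are intersections of individual choices. For implicitly given structures, their model checking results exclude a polynomial-time translation unless the polynomial hierarchy collapses. No such argument is available here, since by [8] both kinds of models have the same complexity. Chen and Ju [2] show that intersection models determine the same coalition logics as general game models. For distributed knowledge-that, primitive group relations are traditionally removed by unravelling [3, 7].

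## 2 Preliminaries

Let $I=\{1,\dots,n\}$ be the set of agents. Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_H\varphi\mid Kh_H\varphi\qquad(H\subseteq I).$$
A model $\mathcal M$ has a nonempty set $S$ of states, a valuation, an equivalence relation $\sim_i$ for each agent, and a set $A_G$ of atomic actions for each group $G$. It is required that $A_\emptyset=\emptyset$ and that $A_G\cap A_H=\emptyset$ when $G\subsetneq H$. Each atomic action $a$ has a transition relation $\xrightarrow{a}$ on $S$. We put ${\sim_H}=\bigcap_{i\in H}{\sim_i}$, with ${\sim_\emptyset}=S\times S$. The *information sets* are the $\sim_H$-classes for $H\neq\emptyset$. All models in this paper are finite, and $\log$ has base 2.

A *task* is a pair $(G,a)$ with $a\in A_G$, and $\mathcal T$ is the set of tasks. A *bundle* of $H$ is a nonempty set $D$ of tasks whose groups are pairwise disjoint subsets of $H$. We write $\mathrm{staff}(D)$ for the union of these groups, and put
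$$\xrightarrow{D}\;=\bigcap_{(G,a)\in D}\xrightarrow{a},\qquad \mathit{Img}(X,D)=\{t: s\xrightarrow{D}t\text{ for some }s\in X\}.$$
The bundle is *executable* on $X$ if every state of $X$ has a $D$-successor. The distributed actions of $H$ have exactly the same transition relations as the bundles of $H$ ([6, Proposition 14] and [8, Lemma 3]), so we work with bundles.

The formula $K_H\varphi$ holds at $s$ if $\varphi$ holds throughout the $\sim_H$-class of $s$. A strategy of $H$ assigns executable bundles to some $\sim_H$-classes. An execution passes from a class $E$ with bundle $D$ to any class meeting $\mathit{Img}(E,D)$, and stops where the strategy is undefined. The formula $Kh_H\varphi$ holds at $s$ if, for some strategy, all maximal executions from the class of $s$ are finite and end in classes included in the truth set $[\![\varphi]\!]$. We use the following characterization.

**Lemma 1** ([8, Section 3.1]). *The set $[\![Kh_H\varphi]\!]$ is the union of the least family $W$ of $\sim_H$-classes such that:*

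1. *$W$ contains every class included in $[\![\varphi]\!]$;*
2. *$W$ contains $E$ whenever some bundle $D$ of $H$ is executable on $E$ and $\mathit{Img}(E,D)\subseteq\bigcup W$.*

The *size* of a model is $\|\mathcal M\|=|I|+|S|+|\mathcal T|$. Its *ignorance* is the largest cardinality of a $\sim_I$-class, so perfect-information models have ignorance 1. A model is *individual* if $A_G=\emptyset$ whenever $|G|>1$. It is *independent* if a bundle is executable at a state whenever each of its tasks is.

Two models with the same agents are *equivalent* if the same formulas are valid in them. Since $K_\emptyset$ is the universal modality, this holds as soon as some state of one satisfies the same formulas as some state of the other. Our constructions give more: a *projection* from $\mathcal M'$ to $\mathcal M$ is a surjection $\pi:S'\to S$ such that $s'$ and $\pi(s')$ always satisfy the same formulas.

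## 3 The Upper Bound

We will arrange that an illegitimate combination of individual actions may leave the original state unchanged. Such a combination is of no use to a strategy that has to terminate. The next lemma makes this precise.

**Lemma 2.** *Let $\pi:S'\to S$ preserve and reflect the truth of proposition letters, and map every $\sim'_H$-class onto a $\sim_H$-class, for every $H\subseteq I$. Suppose that the following hold for every $H$, every $\sim'_H$-class $E'$, and $E=\pi(E')$.*

- ***Forth.*** *If a bundle $D$ of $H$ is executable on $E$, then some bundle $D'$ of $H$ is executable on $E'$ and satisfies $\pi(\mathit{Img}(E',D'))\subseteq \mathit{Img}(E,D)$.*
- ***Back.*** *If a bundle $D'$ of $H$ is executable on $E'$, then $\pi(\mathit{Img}(E',D'))$ either meets $E$ or includes $\mathit{Img}(E,D)$ for some bundle $D$ of $H$ executable on $E$.*

*Then $\pi$ is a projection.*

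*Proof.* The assumption on classes for $H=\emptyset$ gives surjectivity. We use induction on formulas. The Boolean and $K_H$ cases are immediate. For $Kh_H\varphi$, let $W$ and $W'$ be the families of Lemma 1 in the two models.

Consider the family of classes $E$ such that every class $E'$ with $\pi(E')=E$ belongs to $W'$. It satisfies condition 1 by the induction hypothesis and condition 2 by Forth. Hence it includes $W$.

Now consider the family $\{E':\pi(E')\in W\}$. It satisfies condition 1 by the induction hypothesis. For condition 2, let $D'$ be executable on $E'$ with $\pi(\mathit{Img}(E',D'))\subseteq\bigcup W$. In the first case of Back, the class $\pi(E')$ meets $\bigcup W$ and so belongs to $W$. In the second case, it belongs to $W$ by condition 2. Hence this family includes $W'$.

Thus $E'\in W'$ iff $\pi(E')\in W$. ∎

### 3.1 The construction

Each participant in a task will name that task. We have to check that all its other participants do the same, while allowing uninvolved agents to be absent.

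To this end, a state secretly selects one agent $k$ for inspection, and its successor records a report on $k$. Nobody knows $k$, so a useful bundle has to pass every inspection. If $k$ is idle, the report is supplied by the nearest acting agent before $k$. Certifying absence by the gap between consecutive present entries is a familiar device, used for example in the NSEC records of DNSSEC [1].

Arrange the agents in a cycle. Let $\mathrm{gap}(i,j)$ consist of the agents strictly after $i$ and strictly before $j$, with $\mathrm{gap}(i,i)=I\setminus\{i\}$. Let $\Sigma=\mathcal T\cup\{\mathsf{idle},\mathsf{fail}\}$ be the set of reports. The individual model $\mathcal M'$ is defined as follows.

- The states are $S'=S\times I\times\Sigma$. We put $\pi(s,k,\tau)=s$ and pull back the valuation along $\pi$.
- We have $(s,k,\tau)\sim'_i(t,l,\rho)$ iff $s\sim_i t$ and $\tau=\rho$.
- Agent $i$ has an action $(i,\alpha,j)$ for every task $\alpha=(G,a)$ with $i\in G$ and every $j\in I$ with $\mathrm{gap}(i,j)\cap G=\emptyset$. The reports on $k$ that this action allows are
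$$\mathrm{Rep}_k(i,\alpha,j)=\begin{cases}\{\alpha\}&\text{if }k=i,\\ \{\alpha,\mathsf{fail}\}&\text{if }k\in G\setminus\{i\},\\ \{\mathsf{idle}\}&\text{if }k\in\mathrm{gap}(i,j),\\ \Sigma&\text{otherwise.}\end{cases}$$
- From $(s,k,\tau)$, this action leads to every $(t,k,\rho)$ with $s\xrightarrow{a}t$ and $\rho\in\mathrm{Rep}_k(i,\alpha,j)\setminus\{\mathsf{fail}\}$. It also leads to $(s,k,\mathsf{fail})$ if it allows $\mathsf{fail}$ on $k$. It has no other transitions.

For example, let $n=3$ and $\alpha=(\{1,2\},a)$. The task is carried out by the following two actions.

| Action | Reports on 1 | Reports on 2 | Reports on 3 |
|---|---|---|---|
| $(1,\alpha,2)$ | $\alpha$ | $\alpha,\mathsf{fail}$ | all |
| $(2,\alpha,1)$ | $\alpha,\mathsf{fail}$ | $\alpha$ | $\mathsf{idle}$ |

Together they exclude $\mathsf{fail}$ in every column. Neither does so alone.

### 3.2 Correctness

**Lemma 3.** *The map $\pi$ is a projection from $\mathcal M'$ to $\mathcal M$.*

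*Proof.* The map is surjective. For $H\ne\emptyset$, the $\sim'_H$-classes are the sets $E'=E\times I\times\{\tau\}$, where $E$ is a $\sim_H$-class. It remains to check the two conditions of Lemma 2.

(Forth) Let $D$ be executable on $E$, and put $C=\mathrm{staff}(D)$. For $i\in C$, let $\alpha_i$ be the task of $D$ involving $i$, and let $i^+$ be the next member of $C$ in the cycle. Let $D'$ consist of the actions $(i,\alpha_i,i^+)$ for $i\in C$. Their gaps are pairwise disjoint and have union $I\setminus C$.

If $k\in C$, then $k$ allows only the report $\alpha_k$ on itself. Every other actor $i$ allows it too, because $k$ lies in no gap, and $\alpha_i=\alpha_k$ whenever $\alpha_i$ involves $k$. If $k\notin C$, one actor allows only $\mathsf{idle}$ on $k$, and the others allow everything.

In both cases there is a unique common report $\rho_k$, and it is not $\mathsf{fail}$. The $D'$-successors of $(s,k,\tau)$ are therefore the states $(t,k,\rho_k)$ with $s\xrightarrow{D}t$, as required.

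(Back) Let $D'$ be executable on $E'$. Write its actions as $(i,\alpha_i,j_i)$ for $i\in C\subseteq H$, with $\alpha_i=(G_i,a_i)$. If all of them allow $\mathsf{fail}$ on some $k$, then $\pi(\mathit{Img}(E',D'))$ meets $E$. Otherwise, executability gives a common report $\rho_k\neq\mathsf{fail}$ on every $k$.

Let $i\in C$ and $k\in G_i$. Then $\rho_k=\alpha_i$. Some actor $i'$ excludes $\mathsf{fail}$ on $k$, so $k=i'$ or $k\in\mathrm{gap}(i',j_{i'})$. The latter would give $\rho_k=\mathsf{idle}$. Hence $k\in C$, and so $G_i\subseteq H$. Moreover, if $k\in G_i\cap G_{i''}$ for some $i''\in C$, then $\alpha_i=\rho_k=\alpha_{i''}$.

Thus $D=\{\alpha_i:i\in C\}$ is a bundle of $H$. The $D'$-successors of $(s,k,\tau)$ project onto exactly the $D$-successors of $s$. So $D$ is executable on $E$ and has the required image. ∎

### 3.3 Complexity

The model $\mathcal M'$ has $n|S|(|\mathcal T|+2)$ states and at most $n^2|\mathcal T|$ actions, and its relations can be read off directly from $\mathcal M$. With Lemma 3, this gives the upper bound.

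**Theorem 4.** *From a finite model $\mathcal M$ with $n$ agents, one can compute in polynomial time an individual model of size $O(\|\mathcal M\|^3)$ and a projection from it to $\mathcal M$. Each information set is exactly $n$ times as large as its image.*

The inspection can also be done without secrecy, at a higher cost. The idea is to let about $\sqrt n$ agents describe the whole bundle between them.

**Theorem 5.** *Every finite model $\mathcal M$ with $n$ agents is the image under a projection of an individual model of size $\|\mathcal M\|^{O(\sqrt n)}$ in which each information set has the same cardinality as its image. In particular, perfect information can be preserved.*

*Proof.* Let $h=\lceil\sqrt n\,\rceil$. A *board* is a nonempty set $C$ of at most $h$ agents. Its *faults* are the symbols $\mathsf{absent}(i)$, $\mathsf{missing}(i,k)$ and $\mathsf{clash}(i,i',k)$, where $i\in C$, $i'\in C\setminus\{i\}$ and $k\in I$.

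The new states are the triples $(s,C,\theta)$, where $\theta$ is $\mathsf{ok}$ or a fault of the board $C$. Agent $i$ observes $C$ and $\theta$ exactly, and observes $s$ up to $\sim_i$. The map $\pi$ takes the first coordinate, and the valuation is pulled back along it.

For every board $C$, agent $j$ has the following actions $(j,C,D)$. If $j\in C$, then $D$ is any bundle of $I$ with at most $h$ tasks. If $j\notin C$, then $D=\emptyset$, with empty staff and transition relation $S\times S$. This action *excludes*

- $\mathsf{absent}(i)$ iff $j=i$;
- $\mathsf{missing}(i,k)$ iff $j=k$, or $j=i$ and $k\notin\mathrm{staff}(D)$;
- $\mathsf{clash}(i,i',k)$ iff $j\in\{i,i'\}$ and $k\notin\mathrm{staff}(D)$.

From any state with first coordinate $s$, it leads to the states $(t,C,\mathsf{ok})$ with $s\xrightarrow{D}t$, and to $(s,C,\theta)$ for each fault $\theta$ that it does not exclude. There are at most $(n+1)^h$ boards and $(|\mathcal T|+1)^h$ choices of $D$, which gives the size bound. We again apply Lemma 2.

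(Forth) A bundle $D$ has at most $n$ tasks, so it splits into at most $h$ bundles of at most $h$ tasks each. Form a board $C$ by choosing one agent from the staff of each part. Each board member plays its own part, and every other $j\in\mathrm{staff}(D)$ plays $(j,C,\emptyset)$. All faults are excluded, so the successors are exactly the states $(t,C,\mathsf{ok})$ with $s\xrightarrow{D}t$.

(Back) The actions of an executable bundle of $H$ all name the same board $C$. If some fault is not excluded, the first case of Back applies. Otherwise, the $\mathsf{absent}$ faults show that each $i\in C$ plays some bundle $D_i$. The $\mathsf{missing}$ faults show that $\mathrm{staff}(D_i)\subseteq H$. The $\mathsf{clash}$ faults show that these staffs are pairwise disjoint. So $D=\bigcup_{i\in C}D_i$ is a bundle of $H$, and the successors are again the states $(t,C,\mathsf{ok})$ with $s\xrightarrow{D}t$. ∎

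## 4 The Lower Bound

The construction of Theorem 4 hides one of $n$ possibilities from all agents, and it makes actions with conflicting reports incompatible. We show that polynomial size requires both features, with almost the same amount of hiding.

### 4.1 The hard models

Informally, there are $m$ couches, and each can be moved by any one of $q$ pairs of people. The model $\mathcal M_{m,q}$ is defined as follows.

- There are $n=2mq$ agents, partitioned into *blocks* $B_1,\dots,B_m$. Each block is partitioned into $q$ *pairs*.
- The states are $s,g,b_1,\dots,b_m$, and every $\sim_i$ is equality.
- Each pair in $B_i$ has one atomic action. It leads from $s$ to $g$ and to every $b_l$ with $l\ne i$. There are no other actions or transitions.
- The letter $p_0$ holds only at $s$. For $1\le i\le m$, the letter $p_i$ holds only at $b_i$. Other letters hold nowhere.

This model is independent and has size $O(n)$. By Theorem 5, it has an individual equivalent of ignorance 1.

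It also has an independent individual equivalent. Take a copy $(t,V)$ of each state for every set $V$ containing exactly one agent from each pair, with perfect information. Give each agent $u\in B_i$ one action, leading from the copies of $s$ to all states except those $(s,V)$ and $(b_i,V)$ with $u\in V$. A set of actors then excludes all copies of $s$ iff it includes a pair, and all copies of $b_i$ iff it includes a pair of $B_i$. So Lemma 2 applies. In both cases, therefore, only the size is at issue.

For nonempty $L\subseteq\{1,\dots,m\}$, put $\gamma_L=\neg p_0\wedge\bigwedge_{i\in L}\neg p_i$. A *team on $L$* is a union of one pair from each block $B_i$ with $i\in L$. For every nonempty group $H$, the following formulas are valid in $\mathcal M_{m,q}$:

- (V1) $\neg K_\emptyset\neg p_0$, and $p_i\to K_Hp_i$ for $0\le i\le m$;
- (V2) $(\neg p_0\wedge Kh_H\gamma_L)\to\gamma_L$;
- (V3) $p_0\to Kh_H\gamma_L$ if $H$ includes a team on $L$, and $p_0\to\neg Kh_H\gamma_L$ otherwise.

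Fix an individual model $\mathcal N$ equivalent to $\mathcal M_{m,q}$, and let $N=\|\mathcal N\|$. The next two lemmas are about $\mathcal N$. The first shows that every team must somewhere succeed in a single step.

**Lemma 6.** *For every team $J$ on $L$, there are a $\sim_J$-class $E_J\subseteq[\![p_0]\!]$ and a bundle $D_J$ of $J$ such that $D_J$ is executable on $E_J$ and $\mathit{Img}(E_J,D_J)\subseteq[\![\gamma_L]\!]$.*

*Proof.* By (V1), the set $[\![p_0]\!]$ is a nonempty union of $\sim_J$-classes. Generate the family of Lemma 1 for $Kh_J\gamma_L$ one class at a time. None of the classes in $[\![p_0]\!]$ is present initially, but by (V3) they all enter. Let $E_J$ be the first to enter, and let $D_J$ be the bundle that admits it. Every state of $\mathit{Img}(E_J,D_J)$ satisfies $\neg p_0\wedge Kh_J\gamma_L$, and hence $\gamma_L$ by (V2). ∎

The second lemma limits what can be gained by giving different agents different information. Call the $\sim_I$-classes *points*. Two distinct points are *neighbours in direction $i$* if they lie in the same $\sim_{I\setminus B_i}$-class.

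**Lemma 7.** *There is a set $L$ with $|L|\ge m/2$ such that, for every team $J$ on $L$, every $\sim_J$-class includes a point with neighbours in at most $3\log N$ directions.*

*Proof.* We start with a folklore fact about product graphs. If every point of a nonempty set $Y$ has neighbours in $Y$ in at least $d$ directions, then $|Y|\ge2^d$. For $d\geq 1$, choose two neighbours in $Y$, say in direction $i$. They are separated by $\sim_{B_i}$, so this relation splits $Y$ into at least two parts. Neighbours in any other direction stay in the same part. By induction, each part has at least $2^{d-1}$ points.

Consequently, every nonempty set of points has a member with neighbours in that set in at most $\log N$ directions. By removing such members successively, we order the points so that each has *later* neighbours in at most $\log N$ directions. Let $\mathrm{In}(x)$ be the set of directions in which $x$ has an *earlier* neighbour.

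Choose $L\subseteq\{1,\dots,m\}$ uniformly at random. With probability at least $1/2$, we have $|L|\ge m/2$. The probability that $L$ includes some set $\mathrm{In}(x)$ with more than $2\log N$ elements is at most $N\cdot N^{-2}<1/2$. Fix an $L$ with $|L|\ge m/2$ that includes no such set.

Let $J$ be a team on $L$, and let $x$ be the earliest point in a given $\sim_J$-class. If $i\notin L$, then $J\subseteq I\setminus B_i$. So all neighbours of $x$ in direction $i$ lie in that class and are later than $x$. Thus $\mathrm{In}(x)\subseteq L$, and therefore $|\mathrm{In}(x)|\le2\log N$. Adding the directions of later neighbours gives the bound. ∎

### 4.2 A covering lemma

A successful bundle must exclude all bad outcomes, which is a covering problem. Suppose that each agent has a list of subsets of a set $U$, called its *moves*. A *cover* assigns one move to each of some agents, its *players*, so that the assigned moves have union $U$.

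**Lemma 8.** *Let $q$ be sufficiently large, and let $c\ge1$, $\ell\ge cq/2$ and $q\le N\le q^{\log q}$ be integers. Consider $\ell$ blocks of $q$ pairs, where every agent has fewer than $N$ moves and $1\le|U|\le N^2$. Suppose that:*

1. *the players of every cover include at least $\ell/2$ whole pairs;*
2. *at least a fraction $N^{-2c}$ of the $q^\ell$ teams include the players of some cover.*

*Then $r=\lceil\log N/\log q\rceil$ satisfies $(10r)^{8r+1}>q^{1/8}/4$.*

*Proof.* For each team $J$ in condition 2, fix a cover $d_J$ whose players lie in $J$. We run a variant of greedy set cover [4] that discovers half of $J$ in few rounds. We then show that too few teams can be discovered so quickly.

Put $\eta=q^{-1/4}/(2\ell)$, and fix an order on the pairs and on the moves. Start with $R=U$. To *play* a move is to remove its elements from $R$. While $R\ne\emptyset$, perform the following round.

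> **Step 1.** Call a move *heavy* if it contains at least $\eta|R|$ elements of the current set $R$. While $R\neq\emptyset$ and a member of an unasked pair has a heavy move, ask whether the first such pair is included in $J$. If not, play the first heavy move of a member of this pair. If so, mark the pair as *found*.
>
> **Step 2.** For both members of each pair found in this round, look up the move assigned by $d_J$, if any, and play it.

The procedure has three properties.

(a) *It stops within $T=8r+1$ rounds.* Let $R^*$ be the value of $R$ after Step 1, and suppose it is nonempty. After Step 2, all moves of $d_J$ belonging to asked pairs have been played. What remains is covered by at most $2\ell$ moves belonging to unasked pairs, none of which was heavy for $R^*$. Hence $|R|\le2\ell\eta|R^*|=q^{-1/4}|R^*|$. Since $|U|\le q^{2r}$, the claim follows.

(b) *It asks at most $Q=\lfloor6\ell q^{1/4}\ln N\rfloor$ questions.* At most $\ell$ answers are positive. Each negative answer multiplies $|R|$ by at most $1-\eta$. So there are at most $1+\eta^{-1}\ln|U|\le1+4\ell q^{1/4}\ln N$ negative answers.

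(c) *It finds at least $\ell/2$ pairs.* No agent plays twice, so the played moves form a cover. A pair that receives a negative answer supplies only one player. Now apply condition 1.

Suppose that $(10r)^T\le q^{1/8}/4$. Define
$$\kappa_0=\lceil\ell q^{-1/8}\rceil,\qquad\kappa_t=10r\,\kappa_{t-1}.$$
Then $c\le\kappa_0\le2\ell q^{-1/8}$, and so $\kappa_T\le\ell/2$. By (a) and (c), each team $J$ in condition 2 has a first round $t\in\{1,\dots,T\}$ by the end of which at least $\kappa_t$ pairs have been found. Fewer than $\kappa_{t-1}$ pairs were found before that round.

Fix $t$. By replaying the procedure, we can recover the first $\kappa_t$ found pairs from the following data:

- the positions of the first $\kappa_t$ positive answers among the questions;
- the results of the look-ups in rounds $1,\dots,t-1$, padded to a list of length $2\kappa_{t-1}$.

Each look-up has at most $N$ possible results, counting "no move". So there are at most $\binom{Q}{\kappa_t}N^{2\kappa_{t-1}}$ choices of data. Any given $\kappa_t$ pairs are included in at most a fraction $q^{-\kappa_t}$ of the teams.

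Since $\ln N\le\log^2q$, for large $q$ we have
$$\frac{eQ}{\kappa_tq}\le6e\,q^{-5/8}\ln N\le q^{-1/2}.$$
The fraction of teams with this value of $t$ is therefore at most
$$\left(\frac{eQ}{\kappa_tq}\right)^{\kappa_t}N^{2\kappa_{t-1}}\le q^{-5r\kappa_{t-1}}\,q^{2r\kappa_{t-1}}\le q^{-3rc}.$$
Summing over $t$ gives a fraction of at most $(8r+1)q^{-3rc}<q^{-2rc}\le N^{-2c}$. This contradicts condition 2. ∎

### 4.3 The size bound

We can now combine the three lemmas.

**Theorem 9.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $q$ and all integers $c\ge1$ and $m\ge cq$. If an individual model equivalent to $\mathcal M_{m,q}$ has ignorance at most $c$, or is independent, then its size is at least*
$$q^{\,\delta\log q/\log\log q}.$$

*Proof.* Let $\mathcal N$ be such a model, with state set $S$ and size $N$. Then $N\geq q$, and we may assume $N\le q^{\log q}$. Take $L$ from Lemma 7, and put $\ell=|L|\ge cq/2$. For each team $J$ on $L$, take $E_J$ and $D_J$ from Lemma 6. Choose a point $x_J\subseteq E_J$ with neighbours in at most $3\log N$ directions.

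We first find many teams whose actions can be mixed freely. For each $J$, define a set $\Lambda_J$ of tasks as follows.

- If $\mathcal N$ has ignorance at most $c$, choose a $D_J$-successor $f(z)$ of each $z\in x_J$. Let $\Lambda_J$ consist of all tasks whose action leads from $z$ to $f(z)$ for every $z\in x_J$.
- Otherwise $\mathcal N$ is independent. Let $\Lambda_J$ consist of all tasks executable on $x_J$.

In either case, $D_J\subseteq\Lambda_J$, and every bundle included in $\Lambda_J$ is executable on $x_J$. There are at most $N^{c+1}\le N^{2c}$ possible values of $(x_J,\Lambda_J)$. Fix a value $(x,\Lambda)$ shared by at least a fraction $N^{-2c}$ of the teams on $L$.

Let
$$U=\{(z,t)\in x\times S:\mathcal N,t\not\models\gamma_L\}.$$
This set has at most $N^2$ elements. It is nonempty because $x\subseteq[\![p_0]\!]$. For each task $(\{u\},a)\in\Lambda$ with $u$ in a block indexed by $L$, give agent $u$ the move
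$$\{(z,t)\in U:\ t\text{ is not an }a\text{-successor of }z\}.$$
Covers then correspond to the bundles $D\subseteq\Lambda$ of these agents with $\mathit{Img}(x,D)\subseteq[\![\gamma_L]\!]$. The bundles $D_J$ establish condition 2 of Lemma 8.

For condition 1, take a cover with players $C$ and bundle $D$. Let $i\in L$ be a direction in which $x$ has no neighbour, and put $H=(I\setminus B_i)\cup C$. The set $x$ is a class of both $\sim_I$ and $\sim_{I\setminus B_i}$, so it is a $\sim_H$-class. By (V1), the set $[\![\gamma_L]\!]$ is a union of $\sim_H$-classes. Since $D$ is executable on $x$, Lemma 1 shows that $p_0\wedge Kh_H\gamma_L$ holds on $x$.

By (V3), the group $H$ includes a pair of $B_i$, and this pair must lie in $C$. As this holds for every such $i$, the set $C$ includes at least $\ell-3\log N$ pairs. For large $q$, we have $3\log N\le3\log^2q\le q/4\le\ell/2$, which proves condition 1.

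Lemma 8 now gives $(8r+1)\log(10r)>\frac18\log q-2$. Since $r\le\log q+1$, it follows that $r=\Omega(\log q/\log\log q)$. Finally, $N>q^{r-1}$. ∎

Theorems 4 and 9 determine the exponent of the ignorance needed for polynomial size.

**Corollary 10.** *For every fixed $0<\varepsilon\le1$ and infinitely many $n$, there is a perfect-information model with $n$ agents and size $O(n)$, in which only pairs have atomic actions, such that:*

1. *some equivalent individual model has ignorance $n$ and size $O(n^3)$;*
2. *every equivalent individual model that has ignorance at most $n^{1-\varepsilon}$, or is independent, has size $n^{\Omega(\log n/\log\log n)}$, where the implied constant depends on $\varepsilon$.*

*Proof.* Fix an integer $k\ge3/\varepsilon$, and take $\mathcal M_{m,q}$ with $m=q^{k-1}$. Then $n=2q^k$, so $n^{1-\varepsilon}\le2q^{k-3}\le q^{k-2}$. Apply Theorem 4, and Theorem 9 with $c=q^{k-2}$. ∎

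## 5 Conclusion and Future Work

Atomic group actions can be removed from every finite model without changing the truth of any formula. Enlarging information sets by a factor of $n$ makes this possible in polynomial time, and no factor $n^{1-\varepsilon}$ with fixed $\varepsilon>0$ allows polynomial size in general. The exact cost of preserving perfect information remains open. For models of size polynomial in $n$, our results place it between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\sqrt n)}$ in the worst case.
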